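# On the Number of Design Points Needed in Multivariate Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial fitted by least squares to randomly placed design points can have infinite variance. We find the exact number of points that prevents this, for every degree $p\ge1$ and dimension $d$. The points are independent, with a bounded, compactly supported density that is bounded away from zero on some ball. If the polynomial has $D$ coefficients, then $2D$ points are necessary and sufficient when $d=1$, but only $D+2$ when $d\ge2$. More generally, under Gaussian errors, a moment of integer order $q\le d$ exists if and only if there are at least $D+q$ points. For an arbitrary number of points we determine the critical moment up to factors depending only on $d$. As an application we show that, for design densities bounded above and below on a finite union of convex bodies, local polynomial smoothing needs no condition on the configuration of the design. Widening the window until the required number of points have weights bounded away from zero makes the classical mean squared error formulae valid unconditionally.

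*Keywords:* Least Squares; Local Polynomial; Nonparametric Regression; Resolution of Singularities; Sparse Design; Unconditional Variance; Vandermonde Matrix.

## 1. INTRODUCTION

Most of the theory of local polynomial smoothing is conditional on the design (e.g. Ruppert and Wand 1994). The reason is that a window may contain few design points, or points in an unfortunate position, so that the unconditional variance is infinite (Seifert and Gasser 1996). Univariate remedies include ridging and local enlargement of the bandwidth (Fan 1993, Seifert and Gasser 1996), and interpolation (Hall and Turlach 1997).

For bivariate local linear smoothing, Hall, Seifert and Turlach (2001) expressed the requirement as a *number-and-configuration rule*: each window should contain three points spanning a triangle that is not too small. They enforced the rule by adding pseudo data, and noted that other settings call for more points in more complicated arrangements. They also expected the difficulty to grow with dimension, and bandwidth adjustment to become less reliable.

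In the present paper we ask whether, for a random design, a number alone is enough, and if so which number. Let $D$ be the number of coefficients being fitted. If the $D$ regressors were jointly Gaussian, the inverse Wishart distribution would give the answer $D+2$ (e.g. Breiman and Freedman 1983). Linear fits behave in the same way; to our knowledge, the threshold of four points for univariate local linear fitting goes back to Seifert and Gasser (1996).

Monomials of higher degree are very different from Gaussian regressors. The fit is unstable whenever some normalized polynomial is small at all the design points, and a polynomial with a singular zero set is small on an unusually large region. In one dimension this effect turns out to double the number of points required. In several dimensions every singularity of a hypersurface of degree $p$ has to be considered, and there is no usable list of these.

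We show that the answer is nevertheless exactly $D+2$, for all degrees and all dimensions $d\ge2$. In fact each of the first $d$ moments costs exactly one extra point. Higher moments can be dearer: with $D-1+e$ points, moments exist up to an order comparable to $\max(e^{1-1/d},e/p)$. In this respect, raising the dimension eases the problem of sparse design.

The closest general results that we know are those of Mourtada (2022). He showed that least squares is exactly minimax for random design, and bounded its expected risk under a small-ball condition. For polynomials of degree $p$ the small-ball exponent is $1/p$ (Carbery and Wright 2001), and his bounds then require a number of points of order $pD$. Other bounds on expected risk truncate the estimator (e.g. Cohen, Davenport and Leviatan 2013). Work on multivariate Vandermonde matrices, such as that of Kunis and Nagel (2020) and Friedland and Yomdin (2026), bounds the smallest singular value for given nodes when the degree is sufficiently high. It does not give the lower tail for a nearly square random matrix, which is what we need.

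Our proof begins with a classical step. Resolution of singularities reduces the finiteness of an integral to inequalities between orders of vanishing (Atiyah 1970; see Watanabe 2009 for statistical uses). The new step is to prove those inequalities without knowing the resolution. We differentiate the coefficients of the polynomial that nearly vanishes on the design, and show that if it leaves the design points much freedom to move, then it must itself be rigid in many directions.

Section 2 introduces the estimator and the number rule. Results are stated in Section 3, and proofs are given in the appendices.

## 2. METHODOLOGY

### 2.1. Model and Basic Estimator

We observe independent and identically distributed pairs $(X_i,Y_i)$, where $X_i$ has density $f$ on $\mathbb R^d$, $E(Y_i|X_i)=g(X_i)$ and $\operatorname{var}(Y_i|X_i)=\sigma^2\in(0,\infty)$. Put
$$D_r=\binom{r+d}{d}.$$
Fix a degree $p\ge1$ and write $D=D_p$. Let $\mathcal P$ be the space of real polynomials of total degree at most $p$, and $\phi(z)$ the vector of its $D$ monomials.

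Given points $x_1,\dots,x_k$ with $k\ge D$, let $V$ be the $k\times D$ matrix with rows $\phi(x_i)^T$. It has rank $D$ for almost all choices of the points. Define
$$\Lambda(x)=\phi(x)^T(V^TV)^{-1}\phi(x),\qquad T=\operatorname{tr}(V^TV)^{-1}.$$
The least squares polynomial has conditional variance $\sigma^2\Lambda(x)$ at $x$. The sum of the conditional variances of its coefficients is $\sigma^2T$, and $\Lambda(x)\le\|\phi(x)\|^2T$. We shall use the standard identities
$$\Lambda(x)=\min\Big\{\sum_i w_i^2:\ \sum_i w_iP(x_i)=P(x)\text{ for all }P\in\mathcal P\Big\}
=\sup_{0\ne P\in\mathcal P}\frac{P(x)^2}{\sum_iP(x_i)^2}.\tag{2.1}$$
They show that $\Lambda(x)$ does not increase when points are added, and is unchanged when an invertible affine map is applied to $x$ and all the $x_i$.

### 2.2. A Number Rule

Define
$$k^*=\begin{cases}2D,&d=1,\\ D+2,&d\ge2.\end{cases}$$

**Table 2.1:** Number of coefficients and number of points required, $(D,k^*)$.

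| | $p=1$ | $p=2$ | $p=3$ | $p=5$ |
|---|---|---|---|---|
| $d=1$ | (2, 4) | (3, 6) | (4, 8) | (6, 12) |
| $d=2$ | (3, 5) | (6, 8) | (10, 12) | (21, 23) |
| $d=3$ | (4, 6) | (10, 12) | (20, 22) | (56, 58) |

Let the kernel $K$ be bounded, nonnegative, zero on $(1,\infty)$, and bounded away from zero on $[0,\rho]$ for some $0<\rho\le1$. For the usual compactly supported kernels any $\rho<1$ will do. In a sample of size $n$, let $R_k(x)$ be the distance from $x$ to the $k$th nearest design point. Given $h\ge0$ and $D\le k\le n$, put
$$H(x)=\max\{h,\ R_k(x)/\rho\}.\tag{2.2}$$
Let $\hat g(x)$ be the local polynomial estimator of degree $p$ with weights $K_i=K\{\|X_i-x\|/H(x)\}$. The rule is to take $k\ge k^*$.

The rule never examines the arrangement of the points, and $\hat g$ reproduces polynomials in $\mathcal P$ exactly. Taking $h=0$ gives a near neighbour smoother of the type studied by Cleveland and Devlin (1988), with the window inflated by the factor $1/\rho$.

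## 3. THEORETICAL PROPERTIES

### 3.1. A Single Window

In this subsection $\Lambda(x)$ and $T$ are computed from $X_1,\dots,X_k$, where $k\ge D$, and $x\in\mathbb R^d$ is fixed. We assume that
$$f\text{ is bounded, has bounded support, and is bounded away from zero on some ball.}\tag{3.1}$$
If $g\in\mathcal P$, the unconditional variance of the least squares fit at $x$ is $\sigma^2E\Lambda(x)$. If in addition the errors are Gaussian, the fit has a finite $q$th absolute moment exactly when $E\Lambda(x)^{q/2}<\infty$.

**Theorem 3.1.** *Assume (3.1), and let $p\ge1$.*

*(i) For each integer $q$ with $1\le q\le d$, $E\Lambda(x)^{q/2}<\infty$ if and only if $k\ge D+q$.*

*(ii) If $d=1$ then, for each real $q>0$, $E\Lambda(x)^{q/2}<\infty$ if and only if $k>pq+1$.*

*In particular, $E\Lambda(x)<\infty$ if and only if $k\ge k^*$. The same statements hold with $T$ in place of $\Lambda(x)$.*

The threshold is not a peculiarity of least squares. With Gaussian errors, Theorem 1 of Mourtada (2022) states that the minimax risk over $g\in\mathcal P$, for squared $L^2(f)$ loss and among all estimators, equals the least squares risk $\sigma^2\int E\Lambda(x)f(x)\,dx$. Hence, under (3.1), *the minimax risk of polynomial regression is finite if and only if the sample size is at least $k^*$.*

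To describe higher moments, put
$$e=k-D+1,\qquad \kappa=\sup\{q\ge0:\ E\Lambda(x)^{q/2}<\infty\}.$$
Gaussian regressors would give $\kappa=e$. When $d=1$, Theorem 3.1 gives $\kappa=1+(e-1)/p$.

**Theorem 3.2.** *Assume (3.1), and let $d\ge2$, $p\ge1$ and $k\ge D$. Then*
$$\min(e-1,d)<\kappa\le\min\{e,\ (k-d)/p\},\tag{3.2}$$
*and $\kappa=e$ whenever $e\le d/2$. Furthermore,*
$$\frac{1}{3+4\,d!}\,\max\Big(e^{1-1/d},\frac ep\Big)\ \le\ \kappa\ \le\ 4d\,\max\Big(e^{1-1/d},\frac ep\Big).\tag{3.3}$$

The two upper bounds in (3.2) come from designs close to a hypersurface of degree $p$ and to a hyperplane, respectively. The term $e^{1-1/d}$ in (3.3) comes from a third kind of design, in which some of the points form a tight cluster at a singular point of a hypersurface passing through the rest. The theorem shows that no other configuration is worse by more than a factor depending on $d$. We do not determine the exact value of $\kappa$ in all cases.

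### 3.2. The Local Polynomial Estimator

Now assume that the support $S$ of $f$ is a finite union of compact convex sets with nonempty interiors, and that $f$ is bounded above and away from zero on $S$. Assume also that for some $L\ge0$ and $0<\beta\le p+1$, and each $x\in S$, there is a $P_x\in\mathcal P$ with
$$|g(z)-P_x(z)|\le L\|z-x\|^\beta\quad\text{for all }z\in S.$$
Let $B(x)$ and $W(x)$ be the bias and variance, conditional on the design, of the estimator in Section 2.2.

**Theorem 3.3.** *Under these conditions let $x\in S$, $0\le h\le\operatorname{diam}S$ and $D\le k\le n$, and put $M=\max(k,nh^d)$.*

*(i) There are constants $\gamma>1$ and $C$, depending only on $d,p,\beta,f,K$ and $\rho$, such that whenever $k\ge k^*$,*
$$\{EW(x)^\gamma\}^{1/\gamma}\le\frac{C\sigma^2}{M},\qquad \{E|B(x)|^{2\gamma}\}^{1/\gamma}\le CL^2\Big(\frac Mn\Big)^{2\beta/d}.$$
*In particular, $E\{\hat g(x)-g(x)\}^2\le C\{\sigma^2/M+L^2(M/n)^{2\beta/d}\}$.*

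*(ii) Fix $k\ge k^*$, let $h\to0$ and $nh^d\to\infty$, and allow $x\in S$ to depend on $n$. Suppose the unmodified estimator with bandwidth $h$ has conditional bias $h^\beta\{b_n+o_p(1)\}$ and conditional variance $(nh^d)^{-1}\{v_n+o_p(1)\}$, where $b_n$ and $v_n$ are bounded and nonrandom. Then*
$$E\hat g(x)-g(x)=h^\beta\{b_n+o(1)\},$$
$$E\{\hat g(x)-g(x)\}^2=h^{2\beta}\{b_n^2+o(1)\}+(nh^d)^{-1}\{v_n+o(1)\}.$$

*(iii) If $k<k^*$, and $S$ is not contained in the closed ball of radius $h$ about $x$, then $E\{\hat g(x)-g(x)\}^2=\infty$.*

Part (ii) converts conditional expansions, such as those in Theorems 2.1 and 2.2 of Ruppert and Wand (1994), into unconditional ones. Hall, Seifert and Turlach (2001) used pseudo data for this purpose. In their setting the same end is achieved by requiring five points in the inner part of each window; for bivariate quadratic fits the number is eight, and for cubic fits twelve.

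Pseudo data retain the advantage of bounding the conditional variance for every realization of the design, which a number rule cannot do. Our constants are not explicit, and we do not treat the case where the kernel vanishes at the $k$th neighbour.

## Appendix A: Existence of Moments in Theorems 3.1 and 3.2

Since $f$ is bounded and has bounded support, it suffices to prove that $T^{q/2}$ is locally integrable on $\mathbb R^\nu$, where $\nu=dk$, for the appropriate $q$. We take $d\ge2$ until Section A.4.

### A.1. Reduction to Orders of Vanishing

By the Cauchy–Binet formula, $T=\Gamma/\Delta$, where $\Delta$ and $\Gamma$ are the sums of squares of the minors of $V$ of orders $D$ and $D-1$, respectively. Both are nonzero polynomials.

We use Hironaka's (1964) theorem in the following form (Watanabe 2009, Theorem 2.3). Let $\Phi$ be a nonzero polynomial on $\mathbb R^\nu$. Each point has a neighbourhood $\mathcal W$ for which there are a real analytic manifold $\mathcal M$ and a proper analytic map $\mu:\mathcal M\to\mathcal W$ with two properties:

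- $\mu$ is an isomorphism over $\mathcal W\setminus\{\Phi=0\}$;
- about each point of $\mathcal M$ there are coordinates $\xi_1,\dots,\xi_\nu$ in which $\Phi\circ\mu$ and the Jacobian determinant $J$ of $\mu$ are monomials times nonvanishing analytic functions.

Take $\Phi=\Gamma\Delta$. By unique factorization of convergent power series, $\Gamma\circ\mu$ and $\Delta\circ\mu$ also have this form.

Fix a chart and one of its coordinates, say $\pi=\xi_1$. Let $\mathbb F$ be the field of quotients of real convergent power series in $\xi$. For $c\in\mathbb F$ let $v(c)$ be the exponent of $\pi$ in $c$, with $v(0)=\infty$. Then $O=\{c:v(c)\ge0\}$ is a discrete valuation ring. Through $\mu$ we regard the design points as elements $x_1,\dots,x_k$ of $O^d$. Put
$$A=v(J)+1,\qquad \tau=-v(T)/2.$$
In the chart, $T^{q/2}|J|$ is a bounded function times a product of powers of the $|\xi_l|$, and the exponent of $|\pi|$ is $A-1-q\tau$. Finitely many charts cover the preimage of a compact set. It therefore suffices to prove, for each chart and coordinate, that
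$$A>q\tau.\tag{A.1}$$
Only finitely many such strict inequalities are needed for a given compact set. So they also yield integrability there for some order larger than $q$.

Let $\pi^{\tau_1},\dots,\pi^{\tau_D}$, with $0\le\tau_1\le\dots\le\tau_D$, be the diagonal entries of the Smith normal form of $V$ over $O$. The least valuation of a minor of order $j$ is $\tau_1+\dots+\tau_j$. Leading terms cannot cancel in a sum of real squares, so $\tau=\tau_D$. If $\tau=0$ then (A.1) holds, and so we assume $\tau>0$.

Let $U$ be the $O$-module of polynomials in $Z=(Z_1,\dots,Z_d)$ of degree at most $p$ with coefficients in $O$. For a polynomial $G$ over $\mathbb F$, write $v(G)$ for the least valuation of its coefficients. The Smith form supplies $F\in U$ such that
$$v(F)=0,\qquad v\{F(x_i)\}\ge\tau\quad(1\le i\le k).$$
After dividing by a unit, we may assume that one coefficient of $F$ equals 1. Let $U'$ consist of the elements of $U$ in which that coefficient is zero, so that $U=OF\oplus U'$.

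### A.2. Differentiating the Nearly Vanishing Polynomial

Let $\mathcal D$ be the free $O$-module of derivations of $\mathbb F$ with basis
$$\xi_1\,\partial/\partial\xi_1,\quad \partial/\partial\xi_2,\quad\dots,\quad\partial/\partial\xi_\nu.$$
These are the usual logarithmic derivations. The module $\mathcal D$ is closed under commutators, and
$$v(\delta c)\ge v(c)\qquad(\delta\in\mathcal D,\ c\in\mathbb F).\tag{A.2}$$
If any $O$-basis of $\mathcal D$ is applied to the $\nu$ coordinates of $x_1,\dots,x_k$, the resulting matrix has a determinant of valuation $A$.

Write $\delta G$ for the polynomial obtained by applying $\delta$ to the coefficients of $G$. For $z\in O^d$ we have the chain rule
$$\delta\{G(z)\}=(\delta G)(z)+\nabla G(z)\cdot\delta z.\tag{A.3}$$

The map $\delta\mapsto\delta F$ is $O$-linear from $\mathcal D$ to $U'$. Its Smith form gives bases $\delta_1,\dots,\delta_\nu$ of $\mathcal D$ and $G_1,\dots,G_{D-1}$ of $U'$ such that
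$$\delta_jF=\pi^{\eta_j}G_j\quad(j\le D-1),\qquad \delta_jF=0\quad(j\ge D).$$
Here $\infty\ge\eta_1\ge\dots\ge\eta_{D-1}\ge0$, and $\pi^\infty=0$. Put $y_0=\tau$ and $y_j=\min(\eta_j,\tau)$ for $j\geq 1$, and define
$$\mathcal D_j=\{\delta\in\mathcal D:\ v(\delta F)\ge y_j\},\qquad 0\le j\le D-1.$$
These modules increase with $j$ and contain $\pi^\tau\mathcal D$. Since $J\ne0$, each $\mathcal D_jx_i\subset O^d$ has rank $d$. Let
$$a_j=\min\big\{v\big(\det(\varepsilon_1x_i,\dots,\varepsilon_dx_i)\big):\ 1\le i\le k,\ \ \varepsilon_1,\dots,\varepsilon_d\in\mathcal D_j\big\}.$$
Then $\infty>a_0\ge a_1\ge\dots\ge a_{D-1}\ge0$. Informally, $\pi^{a_j}$ is the largest volume in which a design point can move when $F$ may change only by $O(\pi^{y_j})$.

**Lemma A.1.** $A\ge e\,a_0+a_1+\dots+a_{D-1}$.

*Proof.* Consider the $\nu\times\nu$ matrix whose $j$th column is $\delta_j$ applied to $(x_1,\dots,x_k)$. Expand its determinant by Laplace's rule along the $k$ blocks of $d$ rows. Each term is, up to sign, a product of $k$ minors of order $d$, one for each point, formed from disjoint sets of columns.

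For the $i$th minor let $j(i)$ be the largest of its column indices in $\{1,\dots,D-1\}$, with $j(i)=0$ if there is none. All its columns come from $\mathcal D_{j(i)}$, so its valuation is at least $a_{j(i)}$. The nonzero $j(i)$ are distinct, and $a_j\le a_0$. Hence
$$\sum_i a_{j(i)}\ge(k-D+1)a_0+a_1+\dots+a_{D-1}.\qquad\square$$

We must now show that the $a_j$ cannot all be small relative to $\tau$. Fix $i\in\{0,\dots,D-1\}$, and let $z$ be a design point attaining the minimum in the definition of $a_i$.

Apply Gaussian elimination to $\mathcal D_iz$, always choosing a pivot of least valuation. After a permutation of the coordinates, this gives $\varepsilon_1,\dots,\varepsilon_d\in\mathcal D_i$ and integers $0\le\omega_1\le\dots\le\omega_d$ such that
$$\varepsilon_lz_j=0\ \ (j<l),\qquad \varepsilon_lz_l=\pi^{\omega_l},\qquad v(\varepsilon_lz_j)\ge\omega_l\ \ (j>l).\tag{A.4}$$
The vectors $\varepsilon_lz$ form a basis of $\mathcal D_iz$, so $\omega_1+\dots+\omega_d=a_i$. Put $\omega_0=0$.

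For $1\le s\le d$ and $0\le r\le t\le p$, let $\mathcal H(s,t,r)$ be the space of polynomials over $\mathbb F$ in $Z_1,\dots,Z_s$ having total degree at most $t$, and degree at most $r$ in $Z_s$. Put
$$\Omega(s,t,r)=(t-r)\,\omega_{s-1}+r\,\omega_s.$$
The next lemma plays the part of a Remez inequality.

**Lemma A.2.** *Suppose $\mathcal G\subset\mathcal H(s,t,r)$ is mapped into itself by $\mathcal D_i$, and that $v\{G(z)\}\ge\theta$ for all $G\in\mathcal G$. Then $v(G)\ge\theta-\Omega(s,t,r)$ for all $G\in\mathcal G$.*

*Proof.* For a multi-index $\alpha=(\alpha_1,\dots,\alpha_s)$, put $\theta(\alpha)=\inf_{G\in\mathcal G}v\{\partial^\alpha G(z)\}$. Let $1_l$ denote the $l$th unit multi-index. Apply (A.3) with $\varepsilon_l$ and $\partial^\alpha G$, noting that $\varepsilon_l\partial^\alpha G=\partial^\alpha\varepsilon_lG$. By (A.2) and (A.4),
$$\theta(\alpha+1_l)\ge\min\Big\{\theta(\alpha)-\omega_l,\ \min_{l<j\le s}\theta(\alpha+1_j)\Big\},\qquad 1\le l\le s.\tag{A.5}$$
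We claim that
$$\theta(\alpha)\ge\theta-|\alpha|\,\omega_{s-1}-r(\omega_s-\omega_{s-1}),\tag{A.6}$$
and argue by induction on $|\alpha|-\alpha_s$.

Suppose $|\alpha|=\alpha_s$. Then (A.5) with $l=s$ gives $\theta(\alpha)\ge\theta-\alpha_s\omega_s$, which implies (A.6) if $\alpha_s\le r$. If $\alpha_s>r$ then $\theta(\alpha)=\infty$.

For the induction step, suppose (A.6) holds for $\alpha$ and $\alpha+1_s$. Since $\omega_l\le\omega_{s-1}$ for $l<s$, (A.5) gives it for $\alpha+1_l$, successively for $l=s-1,\dots,1$. This proves the claim.

Finally, since $z\in O^d$, Taylor's formula expresses the coefficients of $G$ as $O$-linear combinations of the $\partial^\alpha G(z)$ with $|\alpha|\le t$. $\square$

Define $u_j=y_j-a_j$.

**Lemma A.3.** *(a) $u_i\le(p-1)a_i$.*

*(b) If $m=\dim\mathcal H(s,t,r)$ satisfies $i\le m\le D-1$, then $u_i-u_m\le\Omega(s,t,r)$.*

*Proof.* (a) The module $OF+\pi^{y_i}U$ is mapped into itself by $\mathcal D_i$, and the values of its elements at $z$ have valuation at least $y_i$. Lemma A.2, with $(s,t,r)=(d,p,p)$, gives $0=v(F)\ge y_i-p\,\omega_d\ge y_i-p\,a_i$.

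(b) Put
$$\mathcal G^*=OF+\mathcal D_mF+\pi^{y_i}U,\qquad \theta=y_i-a_i+a_m.$$
Note that $\theta\le y_i\le\tau$ and $y_m\le y_i$. We establish three properties of $\mathcal G^*$.

First, $\mathcal D_i$ maps $\mathcal G^*$ into itself. Only the middle summand needs checking. For $\varepsilon\in\mathcal D_i$ and $\delta\in\mathcal D_m$,
$$\varepsilon(\delta F)=\delta(\varepsilon F)+[\varepsilon,\delta]F.$$
By (A.2), $\delta(\varepsilon F)\in\pi^{y_i}U$ and $v\{\varepsilon(\delta F)\}\ge y_m$. Hence $[\varepsilon,\delta]\in\mathcal D_m$, and the right side lies in $\mathcal G^*$.

Second, $v\{G(z)\}\ge\theta$ for all $G\in\mathcal G^*$. Again it suffices to consider $G=\delta F$ with $\delta\in\mathcal D_m$. Write $\delta z=\sum_lc_l\,\varepsilon_lz$ with $c_l\in\mathbb F$. In Cramer's rule the denominator has valuation $a_i$, and each numerator involves only derivations from $\mathcal D_m$. Thus $v(c_l)\ge a_m-a_i$. By (A.3),
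$$\nabla F(z)\cdot\varepsilon_lz=\varepsilon_l\{F(z)\}-(\varepsilon_lF)(z),$$
which has valuation at least $y_i$. Therefore
$$(\delta F)(z)=\delta\{F(z)\}-\sum_lc_l\,\nabla F(z)\cdot\varepsilon_lz$$
has valuation at least $\theta$.

Third, $\pi^{y_m}G_j\in\mathcal G^*$ for $m\le j\le D-1$. If $y_m=\tau$, this holds because then $y_i=y_m$. Otherwise $\eta_j\le\eta_m=y_m$, and the derivation $\pi^{y_m-\eta_j}\delta_j\in\mathcal D_m$ takes $F$ to $\pi^{y_m}G_j$.

The $\mathbb F$-span of $F,G_m,\dots,G_{D-1}$ has dimension $D-m+1$. It therefore contains a nonzero $G\in\mathcal H(s,t,r)$, which we scale so that $v(G)=0$. Since $F,G_1,\dots,G_{D-1}$ is an $O$-basis of $U$, the polynomial $G$ is an $O$-linear combination of $F,G_m,\dots,G_{D-1}$. Hence $\pi^{y_m}G$ lies in $\mathcal G=\mathcal G^*\cap\mathcal H(s,t,r)$.

The space $\mathcal H(s,t,r)$ is spanned by monomials, so $\mathcal D_i$ maps $\mathcal G$ into itself. Lemma A.2 gives $y_m\ge\theta-\Omega(s,t,r)$, which is the assertion. $\square$

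### A.3. Combining the Inequalities

Add an index $\infty$, with $u_\infty=0$. Say that the index $m$ has *price* $b(m)$ if
$$u_i-u_m\le b(m)\,a_i\quad\text{for all } i\in\{0,\dots,D-1\}\text{ with }i\le m.$$
Lemma A.3 gives the prices in Table A.1.

**Table A.1:** Prices of indices.

| Index $m$ | Range | $(s,t,r)$ | $\Omega$ | Price |
|---|---|---|---|---|
| $1$ | | $(1,0,0)$ | $0$ | $0$ |
| $2$ | | $(1,1,1)$ | $\omega_1$ | $1/d$ |
| $n_s=s(s+3)/2$ | $2\le s\le d,\ p\ge2$ | $(s,2,1)$ | $\omega_{s-1}+\omega_s$ | $2/(d-s+2)$ |
| $m_r=D_{r+2}-d-1$ | $1\le r\le p-2$ | $(d,r+2,r)$ | $2\omega_{d-1}+r\omega_d$ | $\max(r,3/2)$ |
| $D_r$ | $1\le r\le p-1$ | $(d,r,r)$ | $r\omega_d$ | $r$ |
| $\infty$ | | | | $p-1$ |

The bounds on $\Omega$ use only that the $\omega_l$ are nonnegative, nondecreasing and sum to $a_i$. For example, $\omega_{s-1}$ and $\omega_s$ are the two smallest of the $d-s+2$ numbers $\omega_{s-1},\dots,\omega_d$.

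For any chain $0=j_0<j_1<\dots<j_{R+1}=\infty$ through these indices, summation gives
$$\tau-a_0=u_0\le\sum_{l=0}^R b(j_{l+1})\,a_{j_l}.\tag{A.7}$$

**Lemma A.4.** *We have*
$$d(\tau-a_0)<\sum_{j=0}^{D-1}a_j\qquad\text{and}\qquad d(\tau-a_0)\le2\sum_{j=1}^{D-1}a_j.$$

*Proof.* Both statements are immediate if $\tau\le a_0$, since $\tau>0$. This is the case if $p=1$ or $a_1=0$, by (A.7) for the chain $0,1,\infty$. So assume $p\ge2$ and $a_1>0$. We first find coefficients $c_j\ge0$, with partial sums $C_j=c_0+\dots+c_j$, such that
$$d(\tau-a_0)\le\sum_{j=0}^{D-1}c_ja_j,\qquad C_0=0,\quad C_1=\dots=C_4=2,\quad C_j\le j+1\ \text{ for all } j.\tag{A.8}$$

*The case $d=2$.* Here $n_2=5$, $m_2=12$ and $m_r-m_{r-1}=r+3$. Use the two chains
$$0,\,1,\,5,\,m_2,\,m_3,\,m_6,\,m_9,\dots\qquad\text{and}\qquad 0,\,1,\,5,\,m_2,\,m_4,\,m_7,\,m_{10},\dots$$
In each, the first $m_r$ with $r\ge p-1$ is replaced by $\infty$, whose price is then at most $r$, and the chain ends there. Adding the two versions of (A.7) gives
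$$2(\tau-a_0)\le2a_1+4a_5+7a_{12}+\sum_{r=3}^{p-2}(r+3)\,a_{m_r},$$
where the term in $a_{12}$ is absent if $p\le3$. The partial sums at $1,5,12$ and $m_r$ are $2,6,13$ and $m_r+1$. This proves (A.8).

*The case $d\ge3$.* Use the chain
$$0,\,1,\,n_2,\dots,n_d,\,m_1,\dots,m_{p-2},\,\infty,$$
in which $n_2=5$, and multiply (A.7) by $d$. We may take
$$c_1=2,\qquad c_{n_s}=\frac{2d}{d-s+1}\ \ (2\le s<d),\qquad c_{n_d}=\frac{3d}2,\qquad c_{m_r}=d(r+1),$$
and all other $c_j$ zero. We check the partial sums in three ranges.

For $2\le s<d$ we have $(s+1)(d-s+1)\ge2d$. So $c_{n_s}\le s+1$, and $C_{n_s}\le2+3+\dots+(s+1)=n_s$.

The inequality $C_{n_d}\le n_d+1$ is equivalent to
$$2\sum_{j=2}^{d-1}\frac1j\le\frac d2-\frac1d.$$
It holds for $d=3$ and $d=4$. When $d\ge4$ is increased by one, the left side grows by at most $1/2$ and the right side by more than $1/2$.

Lastly, $m_1-n_d$ is the number of monomials of degree three that are not pure powers, and for $r\ge2$, $m_r-m_{r-1}$ is the number of monomials of degree $r+2$. Of the monomials of degree $r+2$, those involving exactly two variables number $(r+1)\binom d2\ge d(r+1)$. Hence $C_{m_r}\le m_r+1$ by induction. This proves (A.8).

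Now put $a_D=0$. Summation by parts gives
$$\sum_jc_ja_j=\sum_{j=0}^{D-1}C_j(a_j-a_{j+1}),$$
and all the differences are nonnegative. Since $C_j\le2j$, the second assertion of the lemma follows. Since $C_j\le j+1$, we also obtain $\sum_jc_ja_j\le\sum_{j\ge0}a_j$. This inequality is strict if $a_2>a_5$, because $C_j<j+1$ for $j=2,3,4$.

If instead $a_2=a_5$, replace the index 5 by 2 in each chain used above. The price of the step from 1 falls from $2/d$ to $1/d$, and the contribution of the following step is unchanged. Thus $d(\tau-a_0)\le\sum_jc_ja_j-a_1$. Since $a_1>0$, the first assertion again holds. $\square$

We can now verify (A.1). If $\tau\le a_0$, Lemma A.1 gives $A\ge e\tau$. If $\tau>a_0$, Lemmas A.1 and A.4 give
$$A>(e-1)a_0+d(\tau-a_0),\qquad A\ge e\,a_0+\tfrac d2(\tau-a_0).$$
In either case,
$$A>\min(e-1,d)\,\tau,\qquad A\ge\min(e,d/2)\,\tau.$$
The first inequality proves sufficiency in Theorem 3.1(i) for $d\ge2$. With the remark following (A.1), it also proves the strict lower bound in (3.2). The second shows that $\kappa\ge e$ when $e\le d/2$.

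For the lower bound in (3.3), Lemma A.3(a) gives $\tau\le p\,a_0$, so that $A\ge e\tau/p$. Next put $r_l=2^l\lceil e^{1/d}\rceil$, and use the chain $0,D_{r_0},D_{r_1},\dots$, replacing the first $D_{r_l}$ with $r_l\ge p$ by $\infty$. Lemma A.1 implies $a_0\le A/e$ and $a_j\le A/j$. Since $D_r\ge r^d/d!$, (A.7) yields
$$\tau\le(1+r_0)\frac Ae+\sum_{l\ge0}2r_l\,\frac{d!\,A}{r_l^{\,d}}\le(3+4\,d!)\,e^{1/d-1}A.$$
These two bounds on $A/\tau$ give the lower bound in (3.3).

### A.4. The Univariate Case

Let $d=1$. Order the $k$ points, and let $s_1\ge\dots\ge s_p$ be the $p$ largest of the $k-1$ spacings. These spacings divide the points into $p+1$ groups. Choose one point $z_j$ from each group.

For $j\ne i$, the distance $|z_i-z_j|$ is at least the dividing spacing next to the group of $z_j$, on the side facing $z_i$. Different $j$ give different spacings, so $\prod_{j\ne i}|z_i-z_j|\ge s_1\cdots s_p$. Lagrange's formula now gives $T^{1/2}\le C/(s_1\cdots s_p)$.

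The spacings are bounded and have a bounded joint density. Integrating out the $k-1-p$ smaller ones produces a factor of at most
$$Cs_p^{\,k-1-p}\le C(s_1\cdots s_p)^{(k-1-p)/p}.$$
Hence
$$ET^{q/2}\le C\Big(\int_0^{C}s^{(k-1)/p-1-q}\,ds\Big)^p,$$
which is finite when $k>pq+1$. This proves sufficiency in Theorem 3.1(ii). Taking $q=1$ proves it in Theorem 3.1(i) for $d=1$.

## Appendix B: Nonexistence of Moments in Theorems 3.1 and 3.2

Let $\mathcal B$ be an open ball on which $f$ is bounded away from zero, and $\mathcal B'$ the concentric ball of half the radius. Below, $c$ and $C$ are positive constants not depending on $t$.

Suppose that for all small $t$, with probability at least $ct^\zeta$, some $P\in\mathcal P$ satisfies $|P(x)|\ge c$ and $\max_i|P(X_i)|\le Ct$. By (2.1), $\Pr\{\Lambda(x)^{1/2}\ge c/t\}\ge ct^\zeta$. Then $E\Lambda(x)^{q/2}$ and $ET^{q/2}$ are infinite for every $q\ge\zeta$. We give three such constructions.

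*(a) $\zeta=e$.* Take $p$ distinct parallel hyperplanes that meet $\mathcal B$ and miss $x$. Let $P_0$ be the product of their affine equations, scaled so that $P_0(x)=1$. Every element of $\mathcal P$ vanishing on $\{P_0=0\}\cap\mathcal B$ is a multiple of $P_0$. So this set contains $D-1$ points at which the evaluation functionals are linearly independent.

With positive probability, $X_1,\dots,X_{D-1}$ lie in prescribed small neighbourhoods of these points. The polynomial $P$ that vanishes at $X_1,\dots,X_{D-1}$ and has $P(x)=1$ is then close to $P_0$. In particular it has bounded gradient, and takes opposite signs on two fixed small balls in $\mathcal B$. By considering parallel segments joining these balls, we see that $\{|P|\le t\}\cap\mathcal B$ has volume at least $ct$. The remaining $e$ points all fall in this set with conditional probability at least $ct^e$.

*(b) $\zeta=(k-d)/p$.* With positive probability, $X_1,\dots,X_d$ lie in $\mathcal B'$ and determine a hyperplane at distance at least $c$ from $x$. Let $P$ be the $p$th power of the signed distance to it. The other $k-d$ points all lie within $t^{1/p}$ of the hyperplane with conditional probability at least $ct^{(k-d)/p}$.

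*(c) $\zeta=d(e-1+D_{m-1})/m$, for any $1\le m\le p$.* Consider the polynomials in $\mathcal P$ whose derivatives of all orders less than $m$ vanish at $X_1$. They form a space of dimension $N=D-D_{m-1}$. Almost surely they do not all vanish at $x$, since the space contains $z\mapsto\{(z-X_1)\cdot(x-X_1)\}^m$.

A nonzero polynomial vanishes only on a null set. So, almost surely, the evaluations at $x,X_2,\dots,X_N$ are linearly independent on this space. The space then contains a unique $P$ with $P(x)=1$ and $P(X_2)=\dots=P(X_N)=0$. With positive probability, $X_1\in\mathcal B'$ and the coefficients of $P$ are bounded by $C$.

The remaining $k-N=e-1+D_{m-1}$ points all lie within $t^{1/m}$ of $X_1$ with conditional probability at least $ct^\zeta$. At such points $|P|\le Ct$.

Construction (a) proves necessity in Theorem 3.1(i), and (b) proves it in Theorem 3.1(ii). Together they give the upper bound in (3.2).

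For the upper bound in (3.3), use (c) with $m=\min(p,\lfloor e^{1/d}\rfloor)$. Then $D_{m-1}\le m^d\le e$, and so
$$\kappa\le 2de/m\le4d\max(e^{1-1/d},e/p).$$
This completes the proofs of Theorems 3.1 and 3.2.

## Appendix C: Proof of Theorem 3.3

Write $\|\cdot\|_\gamma$ for the $L^\gamma$ norm of a random variable, and $\mathcal B(x,t)$ for the closed ball of radius $t$ about $x$. Constants depend only on the quantities listed in the theorem. Shrinking towards $x$ one of the convex sets that contain it, we find that
$$ct^d\le\Pr\{X_1\in\mathcal B(x,t)\}\le Ct^d\qquad(x\in S,\ 0\le t\le\operatorname{diam}S).\tag{C.1}$$
The upper bound holds for all $t$.

By Theorem 3.2, or Theorem 3.1(ii) if $d=1$, there is a $\gamma_0>1$ such that $E\Lambda(0)^{\gamma_0}<\infty$ for $k^*$ independent uniform points in the unit ball. Fix $1<\gamma<\gamma_1<\gamma_0$.

*Near neighbours.* Let $\Lambda_j$ denote $\Lambda(x)$ computed from the $j$ design points nearest to $x$. We claim that
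$$\|\Lambda_j\|_{\gamma_0}\le C/j\qquad(k^*\le j\le n).\tag{C.2}$$
If $j<n$, condition on $R_{j+1}(x)=t$; if $j=n$, put $t=\operatorname{diam}S$. The $j$ nearest points, in random order, are then independent, with the distribution of $X_1$ restricted to $\mathcal B(x,t)$. After the map $z\mapsto(z-x)/t$, they have a density bounded by $C$ on the unit ball, by (C.1).

Form $l=\lfloor j/k^*\rfloor$ disjoint groups of $k^*$ points, and let $\Lambda^{(1)},\dots,\Lambda^{(l)}$ be the corresponding values of $\Lambda(x)$. By affine invariance, $\|\Lambda^{(i)}\|_{\gamma_0}\le C$. Averaging the minimizing weights in (2.1) over the groups gives $\Lambda_j\le l^{-2}\sum_i\Lambda^{(i)}$. Minkowski's inequality now gives (C.2).

*Variance.* Write $\hat g(x)=\sum_iw_iY_i$. The weights minimize $\sum_{K_i>0}w_i^2/K_i$ among those that reproduce $\mathcal P$ and vanish where $K_i=0$. Let $I\ge k$ be the number of design points in $\mathcal B(x,\rho H(x))$. By the Gauss–Markov comparison used in the appendix of Hall, Seifert and Turlach (2001),
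$$\sum_iw_i^2\le\frac{\sup K}{\inf_{[0,\rho]}K}\,\Lambda_I.$$

By (C.1), the number of points in $\mathcal B(x,\rho h)$ is binomial with mean at least $2c_0nh^d$, for some $c_0>0$. Put $j_0=\max(k,\lfloor c_0nh^d\rfloor)$, so that $cM\le j_0\le n$. Then $\Pr(I<j_0)\le\exp(-cM)$. Indeed, this probability is zero if $j_0=k$, and otherwise $nh^d\ge cM$ and Chernoff's inequality applies. Since
$$\Lambda_I\le\Lambda_{j_0}+\Lambda_{k^*}\,1(I<j_0),$$
(C.2) and Hölder's inequality give
$$\Big\|\sum_iw_i^2\Big\|_{\gamma_1}\le C/M.\tag{C.3}$$
This proves the bound on $W(x)=\sigma^2\sum_iw_i^2$.

*Bias.* Let $N$ be the number of design points in $\mathcal B(x,H(x))$. The weights reproduce $P_x$, and $P_x(x)=g(x)$. Hence
$$B(x)^2\le L^2H(x)^{2\beta}N\sum_iw_i^2.$$
Put $\ell=(M/n)^{1/d}\ge h$. For $u$ exceeding a constant, (C.1) and Chernoff's inequality give
$$\Pr\{H(x)>u\ell\}\le\exp(-cu^dM),\qquad \Pr\{H(x)\le u\ell,\ N>Cu^dM\}\le\exp(-cu^dM).$$
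(The first probability is zero if $\rho u\ell\ge\operatorname{diam}S$.) So every moment of $H(x)/\ell$ and of $N/M$ is bounded by a constant. Hölder's inequality and (C.3) complete the proof of (i).

*Part (ii).* For large $n$ we have $M=nh^d$. By (C.1), $\Pr\{H(x)=h\}\to1$, so the assumed expansions hold for $B(x)$ and $W(x)$. By (i), the variables $B(x)^2/h^{2\beta}$ and $nh^dW(x)$ are uniformly integrable. We may therefore take expectations, noting that the mean squared error equals $EB(x)^2+EW(x)$.

*Part (iii).* Choose $h'>h$ such that $\Pr(\|X_1-x\|>h')>0$, and a ball $\mathcal B\subset S\cap\mathcal B(x,\rho h')$ of positive radius. Consider the event that $X_1,\dots,X_k$ lie in $\mathcal B$, and all other design points lie outside $\mathcal B(x,h')$. It has positive probability.

On this event $H(x)\le h'$, so only $X_1,\dots,X_k$ receive weight. By (2.1), $W(x)\ge\sigma^2\Lambda(x)$, where $\Lambda(x)$ is computed from these $k$ points. Given the event, they are independent with a density satisfying (3.1). Since $k<k^*$, Theorem 3.1 gives $EW(x)=\infty$. $\square$
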